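# Debiasing Reward Models with Few Surrogate Values Takes Exponentially Many Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

A reward model can be protected from spurious correlations by training it on the latent variables that are independent of a surrogate, such as the presence of a phrase. Ng et al. (2025) give an identifiability guarantee for this approach that allows a binary surrogate and lets the spurious variables depend on the bias-free ones. We determine how many samples this guarantee costs when there are finitely many possible texts. With $N$ texts, one bias-free bit and a binary surrogate, almost every model is identifiable, yet a typical model requires $\Theta(4^N)$ samples. This is doubly exponential in the number of binary spurious variables. More generally, we locate an all-or-nothing threshold up to a constant factor. Below it, every learned representation explains almost none of the variance of the bias-free variables. Above it, minimizing an empirical independence criterion recovers them exactly. We also determine how many surrogate values make polynomially many samples sufficient, and we prove an exponential lower bound for learning the reward itself, even with unlimited preference labels.

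## 1 Introduction

Language models are commonly aligned by optimizing a reward model fitted to human comparisons (Ouyang et al., 2022). The fitted reward often responds to features that should be irrelevant, such as length or agreement with the user. Remedies include corrections for particular features (Singhal et al., 2024) and invariance penalties (Wang et al., 2025).

Ng et al. (2025) propose a remedy with a guarantee. They model a text as an invertible function of bias-free variables $Z_C$ and spurious variables $Z_S$, where only $Z_S$ responds to an observed surrogate $S$. Their Theorem 1 identifies $Z_C$ under a variability assumption. In contrast to the earlier theorem of Kong et al. (2022), it allows $Z_S$ to depend on $Z_C$, and it asks for only two values of $S$.

That theorem concerns exactly known distributions, so it is natural to seek a finite-sample version. Polynomial sample bounds are known for related models with linear mixing (Acartürk et al., 2024; Lee et al., 2026; Zhou et al., 2026). One might hope that recovering $Z_C$ is at worst polynomially harder than estimating the distribution of the text. Appendix A discusses earlier work further.

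In this work, we show that it is exponentially harder, for typical models and for every algorithm. Our contributions are:

- We give an explicit sample size $n_\star$ such that, a constant factor below it, no learner recovers an appreciable part of $Z_C$ (Theorem 1).
- We show that, a constant factor above $n_\star$, minimizing the independence criterion used by Ng et al. recovers $Z_C$ exactly (Theorem 2).
- We determine the order of the number of surrogate values needed for polynomial sample complexity. We also show that two values suffice when $Z_S$ does not depend on $Z_C$ (Theorem 3).
- We show that improving on a simple text-by-text correction of the reward takes exponentially many samples, even with unlimited preference labels (Theorem 4).

## 2 Preliminaries

**Sufficient Variability.** Assumption A1 of Ng et al. requires every event of positive measure that is not determined by $Z_C$ to have a probability that varies with $S$.

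With finitely many surrogate values, A1 cannot hold if the latent laws $P_1,\dots,P_m$ have positive Lebesgue densities. To see this, note that the bounded functions with $\mathbb E_1[\varphi\mid Z_C]=0$ form an infinite-dimensional space. It therefore contains a nonzero $\varphi$ with $|\varphi|\le 1/2$ and $\mathbb E_s\varphi=0$ for all $s$. By Lyapunov's convexity theorem, the indicator of some event $E$ has the same integral as $1/2+\varphi$ against each of the atomless measures $P_1,\dots,P_m,\varphi P_1$. Then $P_s(E)=1/2$ for all $s$, while $\int_E\varphi\,dP_1>0$ shows that $E$ is not determined by $Z_C$.

We therefore study discrete latent variables, for which A1 does hold generically. This is also the case relevant to text, since a finite set of token sequences can only be the invertible image of a finite latent space.

**Number Partitioning.** A list of $N$ independent Gaussian numbers can typically be split into two parts whose sums agree to within about $2^{-N}$, up to a polynomial factor (Karmarkar et al., 1986). In our setting, the numbers are the differences between a text's probabilities under two surrogate values. A set of texts is independent of the surrogate exactly when its differences sum to zero. A1 excludes accidental zero sums, but it permits sums that are exponentially close to zero.

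## 3 Sample Complexity Theory

We first locate the threshold when the surrogate has few values (Section 3.1), and then ask when polynomially many samples suffice (Section 3.2). Throughout, $C$ denotes a universal constant and $C_\varepsilon$ a constant depending only on $\varepsilon$. Both may change between occurrences. Logarithms are natural.

### 3.1 With Few Surrogate Values

**Formulation.** Let $Z_C$, $Z_S$ and $S$ take $k$, $\ell$ and $m$ values, respectively, with $k,\ell,m\ge2$. For example, $n_S$ binary spurious variables give $\ell=2^{n_S}$. There is a set $\mathcal T$ of $N=k\ell$ texts, and

$$
T=g(Z_C,Z_S),\qquad \Pr(Z_C=c,\ Z_S=z\mid S=s)=\pi(c)\,q_s(z\mid c),
$$

where $g:[k]\times[\ell]\to\mathcal T$ is an unknown bijection. Write $p_s$ for the law of $T$ given $S=s$. The learner knows $k,\ell,m$ and receives $n$ independent samples from each $p_s$.

Call the set of texts with a given value of $Z_C$ a *block*. The blocks form an *equipartition* $\Pi$ of $\mathcal T$ into $k$ sets of size $\ell$. Recovering $Z_C$ up to an invertible transformation means recovering $\Pi$. The tables $p=(p_s)_s$ compatible with $\Pi$ form the polytope

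$$
K_\Pi=\{p:\ p_1(B)=\dots=p_m(B)\text{ for every }B\in\Pi\}.
$$

To describe typical models, we draw $g$ uniformly and then draw $p$ uniformly from $K_\Pi$. All probabilities below include this draw. The slice of $K_\Pi$ at a given $\pi$ has volume proportional to $\prod_c\pi(c)^{m(\ell-1)}$. Hence

$$
\pi\sim\operatorname{Dirichlet}(a,\dots,a),\qquad a=m(\ell-1)+1, \tag{1}
$$

and the vectors $q_s(\cdot\mid c)$ are uniform on the simplex, independent of each other and of $\pi$.

A1 holds almost surely, even for $m=2$. Indeed, if $E\subset\mathcal T$ splits a block, then $p_1(E)-p_2(E)$ is a nonconstant affine function on $K_\Pi$, so it vanishes only on a null set. The blocks are then identified as the minimal nonempty sets whose probability does not depend on $s$.

We score an encoder $\phi:\mathcal T\to[k]$ by the coefficient of determination for predicting the one-hot encoding of $Z_C$, with $T$ uniform on $\mathcal T$:

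$$
\mathrm R^2(\phi)=\frac{\sum_{B\in\Pi}\operatorname{Var}\big(\mathbb E[\mathbf 1_B(T)\mid\phi(T)]\big)}{\sum_{B\in\Pi}\operatorname{Var}\big(\mathbf 1_B(T)\big)}
=\frac{\operatorname{tr}(V_\phi V_\Pi)}{k-1}.
$$

Here $V_\phi$ and $V_\Pi$ are the orthogonal projections of $\mathbb R^{\mathcal T}$ onto the mean-zero functions of $\phi$ and of $Z_C$. The score is $1$ for exact recovery and $0$ when $\phi(T)$ is independent of $Z_C$.

**Theory.** Let $M=N!/(\ell!^k\,k!)$ be the number of equipartitions, and put

$$
d=m-1,\qquad D=d(k-1),\qquad n_\star=N\,M^{2/D}.
$$

Since $k!^{\ell-1}\le M\le k^N$ and $k!\ge k^{k/2}$,

$$
k^{(\ell-1)/d}\le n_\star/N\le k^{4\ell/d}. \tag{2}
$$

For $k=m=2$, Stirling's formula gives $n_\star\sim 4^N/(2\pi)$.

**Theorem 1 (No Recovery of $Z_C$ below the Threshold).** *For every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ with the following property. Suppose that:*

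- *B1 (Few surrogate values): $\ell\ge C_\varepsilon\, m\log\ell$.*

*If $n\le n_\star/C_\varepsilon$, then the encoder $\phi$ returned by any learner, possibly randomized, satisfies $\mathbb E\,\mathrm R^2(\phi)\le\varepsilon$.*

Appendix B contains the proof. It shows that a partition drawn from the posterior is nearly unrelated to the true one. The main step bounds the correlation of two likelihood ratios in terms of the number of connected components of a graph that records how the two partitions intersect. The change of measure is the planting argument of Achlioptas and Coja-Oghlan (2008).

The expression for $n_\star$ has a simple interpretation. Independence of $Z_C$ and $S$ imposes $D$ linear equations. The data test each equation to relative precision $\sqrt{N/n}$, so about $M(N/n)^{D/2}$ wrong partitions should pass all the tests. Theorem 1 shows that while this number is large, even partial recovery is impossible.

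The difficulty does not come from a weak surrogate. For large $\ell$, the total variation distance between $p_1$ and $p_2$ is close to $1/2$. Nor does it come from estimating each $p_s$, which takes only $O(N)$ samples for any fixed accuracy in total variation.

For the matching upper bound, let $\hat p_s$ be the empirical distributions. For an equipartition $\Pi'$, define

$$
H(\Pi')=\sum_{B\in\Pi'}\sum_{s=1}^m\Big(\hat p_s(B)-\frac1m\sum_{s'}\hat p_{s'}(B)\Big)^2 .
$$

This is $m^2$ times the empirical Hilbert–Schmidt independence criterion (HSIC; Gretton et al., 2007) between the block of $T$ and $S$, with delta kernels. Ng et al. use HSIC as a regularizer.

**Theorem 2 (Exact Recovery of $Z_C$ above the Threshold).** *For every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ such that, if B1 holds and $n\ge C_\varepsilon n_\star$, then $\Pi$ is the unique minimizer of $H$ with probability at least $1-\varepsilon$.*

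The proof, in Appendix C, combines a small-ball estimate for log-concave vectors with the matrix-tree theorem. We make no claim that $H$ can be minimized efficiently.

Neither theorem restricts $k$, and the constants do not depend on $k$, $\ell$ or $m$. For fixed $k$, B1 covers every $m$ from $2$ up to the order at which $n_\star$ becomes polynomial in $N$.

The constants are not optimized, but the obstruction already appears in small models. Take one bias-free bit, seven spurious bits and a binary surrogate, so that $N=256$. Equation (10) below shows that, with $10^{70}$ samples per surrogate value, every learner recovers $\Pi$ with probability less than $0.14$.

### 3.2 Extension to Many Surrogate Values or Independent Latent Variables

**Formulation.** We consider two ways to make the problem easier. The first is to increase $m$ beyond B1. The second is to remove the edge from $Z_C$ to $Z_S$, as in Kong et al. (2022). In this *independent model*, $g$ and $\pi$ are drawn as before, but $q_s(\cdot\mid c)=q_s$ for all $c$. The $q_s$ are drawn independently and uniformly from the simplex.

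**Theory.** The following theorem shows what each change achieves.

**Theorem 3 (Polynomial Sample Complexity).** *Let $\ell\ge48$ and $\varepsilon\in(0,1)$.*

1. *If some learner recovers $\Pi$ with probability at least $1/2$ from $n\le N^\beta$ samples, where $\beta\ge1$, then $m\ge \ell\log k/(C\beta\log N)$.*
2. *If $m-1\ge\ell\log k/\log N$ and $n\ge C_\varepsilon N^6$, then minimizing $H$ recovers $\Pi$ with probability at least $1-\varepsilon$.*
3. *In the independent model with $m=2$ and $n\ge C_\varepsilon N^6\log N$, a sorting algorithm recovers $\Pi$ with probability at least $1-\varepsilon$.*

The proof is in Appendix D. The exponential cost thus comes from allowing $Z_S$ to depend on $Z_C$. With $n_C$ bias-free bits and $n_S$ spurious bits, this dependence raises the number of surrogate values needed for polynomial sample complexity from two to the order of $2^{n_S}n_C/(n_C+n_S)$.

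## 4 Reward Modeling

**Learning the Reward in Two Stages.** The method of Ng et al. first learns an encoder without preference labels and then fits a reward to its output. Suppose that the intended reward assigns independent, identically distributed values to the $k$ states of $Z_C$. Then $\mathrm R^2(\phi)$ is the fraction of its expected variance explained by the best function of $\phi(T)$. By Theorem 1, this fraction is at most $\varepsilon$ on average below the threshold, however many labels the second stage uses.

**Learning the Reward Directly.** A learner could instead use the labels and the surrogate together. Let $c(t)$ be the value of $Z_C$ for text $t$, and suppose that annotators compare texts using the score

$$
R(t)=u(c(t))+\psi(\eta(t))+b(t),\qquad \eta(t)=\Big(\frac{p_s(t)}{\sum_{s'}p_{s'}(t)}\Big)_{s\in[m]} .
$$

The three terms are as follows:

- The function $u:[k]\to[0,1]$ is the intended reward.
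- The term $\psi(\eta(t))$ is bias explained by the text's association with the surrogate. The function $\psi$ is $1$-Lipschitz in the Euclidean norm.
- The term $b(t)$ is the remaining bias. Its values are independent standard Gaussians, drawn once, so repeated labeling does not average them out.

We give the learner $u$, $\psi$ and the entire table $R$, in addition to the samples. No number of comparisons based on $R$ reveals more than this table.

A simple baseline treats each text separately: it subtracts $\psi(\eta(t))$ and recalibrates what remains. For $Z$ uniform on $[k]$ and an independent standard Gaussian $b$, its calibration function and mean squared error are

$$
r_0(y)=\mathbb E[u(Z)\mid u(Z)+b=y],\qquad e_0=\mathbb E\big(u(Z)-r_0(u(Z)+b)\big)^2 .
$$

For nonconstant $u$, the error $e_0$ is positive and does not depend on $\ell$. A learner that knows $p$ exactly can identify $\Pi$, average $R-\psi(\eta)$ over each block, and attain error $1/\ell$. The next theorem shows that this improvement requires exponentially many samples.

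**Theorem 4 (Lower Bound with Unlimited Preference Labels).** *Every learned reward $\hat r$ satisfies*

$$
\mathbb E\,\frac1N\sum_{t\in\mathcal T}\big(\hat r(t)-u(c(t))\big)^2\ \ge\ e_0-C\,\frac m\ell\,\log\Big(\ell+\frac nN\Big).
$$

The proof, in Appendix E, bounds the total information supplied by the independence constraint and divides it among the $N$ texts. Beating the baseline by $\varepsilon$ requires $n\ge N(e^{\varepsilon\ell/(Cm)}-\ell)$. This applies to every method, including those that never construct a representation.

## 5 Conclusion

On a finite text space, a binary surrogate identifies the bias-free latent variables in almost every model. We determined the sample cost of this identification up to a constant factor and found it to be exponential in the number of spurious states. A useful finite-sample guarantee must therefore assume more than sufficient variability. Possible additions are a much richer surrogate, restrictions on how $Z_S$ depends on $Z_C$, or prior knowledge of the mixing function. A pretrained encoder may supply the last of these, so our bounds do not conflict with the experiments of Ng et al. They also do not address those authors' separate result for multiple labelers.

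# Appendices

## A Extended Discussion of Related Works

### A.1 Identification and Estimation of Invariant Representations

The variability assumption comes from Kong et al. (2022) and also underlies results on content and style (Shrestha and Fu, 2025; Timilsina et al., 2026). These identification theorems concern population distributions. Acartürk et al. (2024) and Lee et al. (2026) give finite-sample guarantees under interventions and linear mixing.

The closest lower bounds are those of Zhou et al. (2026). For linear Gaussian models, they obtain parametric minimax rates under an assumed separation between invariant and non-invariant subspaces. They also prove a conditional computational barrier for instances that are learnable from polynomially many samples. Our barrier is statistical and unconditional, and it holds for typical members of the model class.

### A.2 Number Partitioning and All-or-Nothing Transitions

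The analysis of Karmarkar et al. (1986) has been extended to vectors (Costello, 2009; Turner et al., 2020) and to several equal parts (Bovier and Kurkova, 2007). The closest mathematical precedent is Kızıldağ (2023). He plants a two-way partition of Gaussian scalars and determines the smallest discrepancy of the other partitions, including those at a given distance from the planted one. His result suggests the exponent $4^N$ for $k=m=2$, but it concerns objective values for exactly known inputs. We bound all estimators from samples, uniformly in the number of parts and in the dimensions allowed by B1.

All-or-nothing transitions are known in other inference problems (Reeves et al., 2019; Niles-Weed and Zadik, 2021; Mossel et al., 2023). We borrow from that literature the strategy of bounding the overlap between the truth and a posterior sample.

## B Proof of Sample Complexity Theory: Lower Bound

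Let $\Pi,\Pi'$ partition the same $j\ell$ texts into $j$ blocks of size $\ell$. Their *overlap graph* is the bipartite multigraph on $\Pi\sqcup\Pi'$ with one edge per text, joining the two blocks that contain it. The graph is $\ell$-regular, so each component has equally many vertices on both sides. We call that number the *size* of the component, and we write $\kappa$ for the number of components.

The matrix $A_{BB'}=|B\cap B'|/\ell$ is doubly stochastic, with singular values $1=\sigma_1\ge\dots\ge\sigma_j$. Put

$$
\chi=\sum_{i\ge2}\sigma_i^2=\|A\|_F^2-1=\operatorname{tr}(V_\Pi V_{\Pi'})\in[0,j-1].
$$

Finally, let $M_j=(j\ell)!/(\ell!^j j!)$ and $\mu=M^{1/(k-1)}$, so that $n_\star/N=\mu^{2/d}$.

### B.1 Technical Lemmas

**Lemma 1.** *Let $\ell\ge20$, and fix an equipartition $\Pi$ of $\mathcal T$.*

1. *For $1\le j\le k$, we have $M_j\le[\mu\,(j/k)^{\ell/5}]^{j-1}$.*
2. *At most $2\,[30\mu\, e^{-\ell(\kappa-1)/(10k)}]^{k-\kappa}$ equipartitions $\Pi'$ give an overlap graph with $\kappa$ components.*

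*Proof.* (1) The case $j=1$ is trivial. For $j\ge2$, we have $M_j=\prod_{i=2}^j\binom{i\ell-1}{\ell-1}$, and

$$
i^{-(\ell-1)}\binom{i\ell-1}{\ell-1}=\prod_{x=1}^{\ell-1}\frac{\ell-x/i}{\ell-x}
$$

increases with $i$. Setting $h_j=\log(j!)/(j-1)$, it follows that $\log(M_j)/(j-1)-(\ell-1)h_j$ is nondecreasing in $j$. The AM–GM inequality gives $h_j\le\log\frac{j+2}{2}$, so

$$
h_{j+1}-h_j=\frac{\log(j+1)-h_j}{j}\ge\frac{\log(3/2)}{j}\ge0.4\log\frac{j+1}{j}.
$$

Therefore $\log\mu-\log(M_j)/(j-1)\ge0.4(\ell-1)\log(k/j)\ge(\ell/5)\log(k/j)$.

(2) The components group the blocks of $\Pi$ into sets of sizes $j_1,\dots,j_\kappa$. These satisfy $\sum_i(j_i-1)=k-\kappa$ and $j_i/k\le1-(\kappa-1)/k\le e^{-(\kappa-1)/k}$. Put $w_j=(j/(2ek))^{2(j-1)}$. Since $\ell/5-2\ge\ell/10$ and $4e^2<30$, the number of $\Pi'$ with a given grouping is at most

$$
\prod_iM_{j_i}\le\big[30\mu\, e^{-\ell(\kappa-1)/(10k)}\big]^{k-\kappa}\prod_iw_{j_i}.
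$$

For $j\ge2$, we have $\binom kj\le(ek/j)^{2(j-1)}$. The sum of $\prod_iw_{j_i}$ over all groupings is thus at most

$$
\prod_{J\subseteq[k],\,|J|\ge2}(1+w_{|J|})\le\exp\Big(\sum_{j\ge2}4^{-(j-1)}\Big)<2.\qquad\square
$$

**Lemma 2.** *Fix $\Pi$ with $j\ge2$ blocks, and draw $\Pi'$ uniformly. For $r\in(0,1]$,*

$$
\mathbb E\,e^{\ell\chi/4}\le(9\sqrt\ell)^j,\qquad \Pr\big(\chi\ge r(j-1)\big)\le(ej\sqrt\ell)^j\,j^{-r^2\ell(j-1)/6}.
$$

*Proof.* Label the texts independently and uniformly from $[j]$. By Stirling's bounds, every label occurs $\ell$ times with probability

$$
\frac{(j\ell)!}{\ell!^j\,j^{j\ell}}\ge(e\sqrt\ell)^{-j}. \tag{3}
$$

Conditioning on this event gives a uniform $\Pi'$. We may therefore use independent labels at the cost of a factor $(e\sqrt\ell)^j$. The rows $A_B$ are then independent empirical distributions of $\ell$ uniform draws, and $\chi=\sum_B\xi_B$ with $\xi_B=\|A_B-\mathbf 1/j\|_2^2$.

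We have $\mathbb E\,\ell\xi_B\le1$, and changing one label moves $\sqrt{\ell\xi_B}$ by at most $\sqrt{2/\ell}$. By McDiarmid's inequality, $U=(\sqrt{\ell\xi_B}-1)_+$ satisfies $\Pr(U\ge x)\le e^{-x^2}$. Hence $\mathbb Ee^{\ell\xi_B/4}\le e^{1/2}\,\mathbb Ee^{U^2/2}\le2e^{1/2}$. Since $2e^{3/2}<9$, the first bound follows.

For the second, note that $\xi_B\le\max_{B'}A_{BB'}-1/j$. Put $x=(r/3)\log j$. The power series of the exponential gives $e^x-1-x\le(r/3)^2(j-1)$. The binomial moment generating function then yields

$$
\mathbb E\,e^{x\ell\xi_B}\le j\exp\Big(\frac\ell j(e^x-1-x)\Big)\le j\exp\Big(\frac{r^2\ell(j-1)}{9j}\Big).
$$

Multiply over the $j$ rows, apply Markov's inequality, and use $1/9\le(\log j)/6$. $\square$

**A Poisson experiment.** Fix $\theta\ge1$. Let $\gamma_\ell$ be the Gamma density with shape $\ell$ and rate $1$, and let $f=\int\gamma_\ell^m$. Given $\Pi$, draw independent variables $(G_B)_{B\in\Pi}$ with density $\gamma_\ell^m/f$, which is the Gamma law with shape $a$ and rate $m$. For each $s$ and $B$, let $\lambda_s|_B$ be $G_B$ times an independent uniform point of the simplex. The observations are conditionally independent counts

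$$
X_s(t)\sim\operatorname{Poisson}(\theta\lambda_s(t)).
$$

Write $P_\Pi$ for the law of $X$, and put $G=\sum_BG_B$. By (1), the table $p=\lambda/G$ is uniform on $K_\Pi$.

**Lemma 3.** *If $\theta\ge\max(m,8n/N)$, then the learner's samples can be simulated from $X$, except on an event of probability at most $24/N$.*

*Proof.* Given $\lambda$, the row $X_s$ is the histogram of a $\operatorname{Poisson}(\theta G)$ number of independent draws from $p_s$. Order these draws at random and keep the first $n$. This fails only if some row has fewer than $n$ draws.

We have $\mathbb EG=ka/m\in[N/2,N]$ and $\operatorname{Var}G\le N/2$, so $\Pr(G<N/4)\le8/N$ by Chebyshev's inequality. If $G\ge N/4$, then $n\le\theta G/2$, and each row fails with probability at most $4/(\theta G)\le16/(mN)$. $\square$

Let $Q$ be the law obtained when all the $\lambda_s(t)$ are instead independent standard exponentials. Under $Q$, the counts are independent, with $Q(X_s(t)=x)=\tau(1-\tau)^x$ and $\tau=1/(1+\theta)$. Put $L_\Pi=dP_\Pi/dQ$ and $C_0=2^{14}$.

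**Lemma 4.** *If $\ell\ge4$, then any two equipartitions of $\mathcal T$ satisfy*

$$
\mathbb E_Q[L_\Pi L_{\Pi'}]\le(C_0\theta)^{d\kappa/2}\,(16m^2\ell)^{2d(k-\kappa)} .
$$

*In particular, $\mathbb E_QL_\Pi^2\le(C_0\theta)^{dk/2}$.*

*Proof.* Under $Q$, the sums $\lambda_s(B)$ are independent with density $\gamma_\ell$. The normalized vectors within blocks are uniform and independent of these sums. Bayes' formula therefore gives

$$
L_\Pi=\prod_{B\in\Pi}L_B,\qquad L_B=\frac1f\int_0^\infty\prod_{s=1}^m\rho_{s,B}(v)\,dv,
$$

where $\rho_{s,B}$ is the $Q$-posterior density of $\lambda_s(B)$. The integral is the posterior density at zero of the vector $(\lambda_s(B)-\lambda_m(B))_{s<m}$.

Under this posterior, the $\lambda_s(t)$ are independent Gamma variables with shape $X_s(t)+1$ and rate $1/\tau$. Let $W=\{\alpha\in\mathbb R^m:\sum_s\alpha_s=0\}$, with measure $d\alpha_1\cdots d\alpha_d$. Fourier inversion gives

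$$
L_B=\frac1{(2\pi)^df}\int_W\prod_{s=1}^m\prod_{t\in B}(1-\mathrm i\tau\alpha_s)^{-X_s(t)-1}\,d\alpha. \tag{4}
$$

The integrand is dominated by the integrable function $\prod_{s<m}(1+\tau^2\alpha_s^2)^{-\ell/2}$, uniformly in $X$. We may thus take expectations inside these integrals.

For real $x,y$, summing a geometric series gives

$$
\mathbb E_Q\big[\big((1-\mathrm i\tau x)(1-\mathrm i\tau y)\big)^{-X_s(t)-1}\big]=\frac1{1-\tau xy-\mathrm i(x+y)} .
$$

The squared modulus of the denominator is at least

$$
1+(1-\tau)(x+y)^2+\tau(x^2+y^2)\ \ge\ 1+\tfrac12(x+y)^2+\tau x^2.
$$

Apply (4) with a variable $\alpha_B\in W$ for each $B\in\Pi$ and a variable $\alpha'_{B'}\in W$ for each $B'\in\Pi'$. Put $F(\alpha)=\prod_{s=1}^m(1+\alpha_s^2)^{-1/2}\le1$. After taking expectations, each text in $B\cap B'$ contributes a factor of modulus at most

$$
\min\Big\{F\big((\alpha_B+\alpha'_{B'})/\sqrt2\big),\ F(\sqrt\tau\,\alpha_B)\Big\}. \tag{5}
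$$

We use three estimates:

$$
f\ge(8\sqrt\ell)^{-d},\qquad\int_WF^{\ell/2}\le(2\pi/\sqrt\ell)^d,\qquad\int_WF\le(2m)^d. \tag{6}
$$

- For the first, Jensen's inequality gives $f\ge(\int\gamma_\ell^2)^d$. An interval of length $4\sqrt\ell$ carries at least $3/4$ of the mass of $\gamma_\ell$, so Cauchy–Schwarz gives $\int\gamma_\ell^2\ge1/(8\sqrt\ell)$.
- For the second, drop the last factor of $F$ and use $(1+x^2)^{\ell/4}\ge1+\ell x^2/4$.
- For the third, write $F$ as the geometric mean, over $s'\in[m]$, of $\prod_{s\ne s'}(1+\alpha_s^2)^{-m/(2d)}$. Any $d$ coordinates induce the same measure on $W$. Now apply Hölder's inequality and $\int_{\mathbb R}(1+x^2)^{-m/(2d)}dx\le2+2d=2m$.

The expectation factorizes over the components of the overlap graph. A component of size $1$ consists of $\ell$ parallel edges. Bounding (5) by the geometric mean of its two entries, we find that this component contributes at most

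$$
\Big(\frac{8\sqrt\ell}{2\pi}\Big)^{2d}\Big(\frac2\tau\Big)^{d/2}\Big(\frac{2\pi}{\sqrt\ell}\Big)^{2d}\le(C_0\theta)^{d/2}.
$$

In a component of size $j\ge2$, choose a spanning tree and one further edge. Use the first entry of (5) on the $2j-1$ tree edges, the second entry on the further edge, and the bound $1$ on all other edges. The sums $\alpha_B+\alpha'_{B'}$ along the tree, together with the variable $\alpha_B$ of the further edge, define a change of variables with unit Jacobian. The component therefore contributes at most

$$
\Big(\frac{8\sqrt\ell}{2\pi}\Big)^{2jd}2^{d(2j-1)/2}\,\tau^{-d/2}(2m)^{2jd}\le\theta^{d/2}(16m^2\ell)^{jd}.
$$

Use $j\le2(j-1)$ and multiply over the components. $\square$

**Lemma 5.** *Let $L=M^{-1}\sum_{\Pi'}L_{\Pi'}$, and let $P=LQ$ be the marginal law of $X$. For $\delta\in(0,1)$,*

$$
P\big(L\le(\delta^2\sqrt\theta/11)^d\big)\le2\delta.
$$

*Proof.* Let $U=(X_s(\mathcal T)-X_m(\mathcal T))_{s<m}$ be the differences of the row totals. Under $P$, each coordinate has second moment $2\theta\,\mathbb EG\le2\theta N$. Put $x=\sqrt{2\theta N}/\delta$. By Markov's inequality, the event $E=\{\|U\|_1\le xd\}$ has $P(E)\ge1-\delta$.

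Under $Q$, the row totals are independent. Each is a Poisson mixture whose atoms have mass at most $\|\gamma_N\|_\infty/\theta\le1/(\theta\sqrt{2N})$. The $\ell_1$ ball defining $E$ contains at most $(4xd)^d/d!\le(4ex)^d$ integer points. Hence $Q(E)\le(11/(\delta\sqrt\theta))^d$. The claim follows from $P(L\le y)\le P(E^c)+y\,Q(E)$. $\square$

### B.2 Proof of Theorem 1

Put

$$
\delta=\varepsilon^2/16,\qquad\zeta=\delta^3/10^4,\qquad\theta=\zeta^2\mu^{2/d}/C_0.
$$

For large $C_\varepsilon$, the hypotheses and (2) imply that $\theta\ge\max(m,8n/N)$, that $\ell\ge\max(20,4m)$, and that $24/N\le\varepsilon/2$. By Lemma 3, it suffices to prove $\mathbb E\,\mathrm R^2\le\varepsilon/2$ in the Poisson experiment.

Given $X$, draw $\Pi'$ from the posterior, independently of $\Pi$. The posterior weights are $L_{\Pi'}/(ML)$. We bound the denominator by Lemma 5 and the expected numerator by Lemma 4. Using $16m^2\ell\le\ell^3$, $(C_0\theta)^{d/2}=\zeta^d\mu$ and $M=\mu^{k-1}$, we obtain

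$$
\Pr\big(\chi\ge\delta(k-1)\big)\le2\delta+\Big(\frac{1408}{\delta^2}\Big)^d\,\Sigma,
\qquad
\Sigma=\sum_{\Pi':\,\chi\ge\delta(k-1)}\zeta^{d(\kappa-1)}\Big(\frac{\ell^{6d}}{\mu}\Big)^{k-\kappa}. \tag{7}
$$

By symmetry, $\Sigma$ does not depend on $\Pi$. Put $x_0=\delta^2/24$ and split the sum in two.

*Many components.* Suppose that $\kappa-1\ge x_0(k-1)$, so that $(\kappa-1)/k\ge x_0/2$. By Lemma 1, the terms with this value of $\kappa$ sum to at most

$$
2\,\zeta^{d(\kappa-1)}\big[30\,\ell^{6d}e^{-\ell x_0/20}\big]^{k-\kappa}\le2\zeta^D,
$$

because B1 makes the bracket at most $\zeta^d$.

*Few components.* If $\kappa-1<x_0(k-1)$, each term is at most $\ell^{6D}M^{x_0}/M$. Moreover, $M^{x_0}\le k^{Nx_0}\le k^{\delta^2\ell(k-1)/12}$. By Lemma 2 with $r=\delta$, these terms sum to at most

$$
\ell^{6D}(ek\sqrt\ell)^k\,k^{-\delta^2\ell(k-1)/12}\le\big[e^2\ell^{6d+1}k^{2-\delta^2\ell/12}\big]^{k-1}\le\zeta^D,
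$$

again by B1 and $k\ge2$.

Thus $\Sigma\le(2k+1)\zeta^D\le(5\zeta)^D$, and the probability in (7) is at most $3\delta$. It follows that $\mathbb E\chi\le4\delta(k-1)$.

Let $\bar V=\mathbb E[V_\Pi\mid X]$. Since $\Pi$ and $\Pi'$ are conditionally independent with the same law, $\mathbb E\|\bar V\|_F^2=\mathbb E\chi$. Any learned encoder is conditionally independent of $\Pi$ given $X$ and satisfies $\|V_\phi\|_F^2\le k-1$. By Cauchy–Schwarz,

$$
\mathbb E\,\mathrm R^2(\phi)=\frac{\mathbb E\operatorname{tr}(V_\phi\bar V)}{k-1}\le\sqrt{\frac{\mathbb E\chi}{k-1}}\le2\sqrt\delta=\frac\varepsilon2.\qquad\square
$$

## C Proof of Sample Complexity Theory: Upper Bound

### C.1 Technical Lemmas

**Lemma 6 (Klartag and Lehec, 2025).** *A log-concave probability density on $\mathbb R^r$ with covariance matrix $\Omega$ is bounded by $C^r(\det\Omega)^{-1/2}$.*

Equations (5) and (6) of their arXiv paper give this bound at the barycenter. The supremum is at most $e^r$ times the value there (Fradelizi, 1997).

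**Lemma 7.** *Fix $\Pi$ with $j\ge2$ blocks. If its overlap graph with $\Pi'$ is connected, then*

$$
\Gamma:=\prod_{i=2}^j(1-\sigma_i^2)\ \ge\ 10^{-j}\,\ell^{-\min(2\chi,\,j-1)}.
$$

*If $4d\log\ell\le\ell$, the sum of $\Gamma^{-d/2}$ over all such $\Pi'$ is at most $C^{dj}M_j$.*

*Proof.* The Laplacian of the overlap graph has eigenvalues $\ell(1\pm\sigma_i)$. It dominates the Laplacian of a spanning tree. The nonzero eigenvalues of the latter have sum at most $4j$ and, by the matrix-tree theorem, product $2j$. Since $x\le e^{x/e}$, any subset of them has product at most $e^{4j/e}<5^j$. Taking complements, any subset has product at least $5^{-j}$.

Let $h$ be the number of indices $i\ge2$ with $\sigma_i^2>1/2$, so that $h\le\min(2\chi,j-1)$. Monotonicity of eigenvalues gives $\prod_{i=2}^{h+1}\ell(1-\sigma_i)\ge5^{-j}$. For these indices use $1-\sigma_i^2\ge1-\sigma_i$, and for the others use $1-\sigma_i^2\ge1/2$. This proves the first claim.

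The sum in the second claim is therefore at most $10^{dj/2}M_j\,\mathbb E\ell^{d\chi}$, with $\Pi'$ uniform. By Jensen's inequality and Lemma 2,

$$
\mathbb E\,\ell^{d\chi}\le(9\sqrt\ell)^{4jd\log\ell/\ell}\le C^{dj}.\qquad\square
$$

### C.2 Proof of Theorem 2

Fix $\Pi$ and put $\delta=\varepsilon/2$. Writing $\pi_B=p_1(B)$, we have

$$
\mathbb E[H(\Pi)\mid p]=\frac dn\sum_{B\in\Pi}\pi_B(1-\pi_B)\le\frac mn.
$$

So $H(\Pi)\le m/(\delta n)$ with probability at least $1-\delta$. We show that, with probability at least $1-\delta$, no other equipartition satisfies this bound.

Any $\Pi'\ne\Pi$ has a component of size $j\ge2$, with blocks $J\subseteq\Pi$ and $J'\subseteq\Pi'$. Fix such a pair $(J,J')$. Define the $m\times j$ matrix

$$
Y_{sB'}=p_s(B')-\frac1m\sum_{s'}p_{s'}(B'),\qquad B'\in J',
$$

and let $\hat Y$ be its empirical version. Let $\|\cdot\|_1$ be the entrywise norm, and put $v=m\sqrt{j/n}$. By Cauchy–Schwarz, $H(\Pi')\le m/(\delta n)$ implies $\|\hat Y\|_1\le v/\sqrt\delta$.

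*A small-ball bound for $Y$.* Since $J$ and $J'$ cover the same texts, $Y$ lies in the space $\mathcal Y$ of matrices with zero row and column sums. This space has dimension $D_j=d(j-1)\ge mj/4$. The law of $Y$ is log-concave, being a linear image of the uniform law on $K_\Pi$.

Given $\pi$, the vectors $(p_s(B'))_{B'\in J'}$ are independent and identically distributed over $s$, so $\mathbb E[Y\mid\pi]=0$. A uniform point of the simplex in $\mathbb R^\ell$ has covariance $(I-\mathbf 1\mathbf 1^\top/\ell)/(\ell(\ell+1))$. Summing over the blocks in $J$ gives

$$
\operatorname{Cov}(Y)=\frac{\mathbb E\pi_B^2}{\ell+1}\,\Big(I-\frac{\mathbf 1\mathbf 1^\top}m\Big)\otimes(I-A^\top A).
$$

Since $\mathbb E\pi_B^2\ge k^{-2}$, the determinant of this covariance on $\mathcal Y$ is at least $(2kN)^{-D_j}\Gamma^d$. By Lemma 6, the density of $Y$ is at most $(CkN)^{D_j/2}\Gamma^{-d/2}$.

Deleting the last row and column maps $\mathcal Y$ bijectively onto $\mathbb R^{D_j}$ and divides volumes by $m^{(j-1)/2}j^{d/2}\le2^{D_j}$. Hence $\{y\in\mathcal Y:\|y\|_1\le x\}$ has volume at most $(4x)^{D_j}/D_j!\le(4ex/D_j)^{D_j}$. For every $x>0$, it follows that

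$$
\Pr(\|Y\|_1\le xv)\le x^{D_j}\Big(\frac{CkN}{jn}\Big)^{D_j/2}\Gamma^{-d/2}. \tag{8}
$$

*Sampling error.* We have $\|\hat Y-Y\|_1\le2\sum_{s,B'}|\hat p_s(B')-p_s(B')|$. This sum is the maximum of $2^{mj}$ signed sums. Given $p$, each signed sum consists of $mn$ independent centered terms with range at most $2/n$. Hoeffding's inequality gives, for every integer $i\ge0$,

$$
\Pr\big(\|\hat Y-Y\|_1\ge2iv\mid p\big)\le(2e^{-i^2/2})^{mj}.
$$

If $\|\hat Y\|_1\le v/\sqrt\delta$ and the error lies in $[2iv,2(i+1)v)$, then $\|Y\|_1\le(2i+3)v/\sqrt\delta$. The last event depends only on $p$, so we may multiply the two bounds. Since $\sum_{i\ge0}\big(2(2i+3)e^{-i^2/2}\big)^{mj}\le C^{mj}\le C^{4D_j}$, summing (8) over $i$ gives

$$
\Pr\big(\|\hat Y\|_1\le v/\sqrt\delta\big)\le\Big(\frac{CkN}{\delta jn}\Big)^{D_j/2}\Gamma^{-d/2}. \tag{9}
$$

*The union bound.* Sum (9) over $J'$ using Lemma 7, and then over $J$ and $j$. The total is at most

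$$
\sum_{j=2}^k\binom kjM_j\Big(\frac{CkN}{\delta jn}\Big)^{D_j/2}
\le\sum_{j=2}^k\Big(\frac jk\Big)^{(\ell/5-2-d/2)(j-1)}\Big(\frac{Cn_\star}{\delta n}\Big)^{D_j/2}.
$$

Here we used Lemma 1, the bound $\binom kj\le(ek/j)^{2(j-1)}$, and $\mu^{j-1}=(n_\star/N)^{D_j/2}$. By B1, the exponent of $j/k$ is nonnegative. The remaining geometric series is at most $\delta$ when $n\ge C_\varepsilon n_\star$. $\square$

## D Proof of Theorem 3

(1) In the Poisson experiment, an estimator $\hat\Pi$ succeeds with probability $\mathbb E[L_\Pi\mathbf 1\{\hat\Pi=\Pi\}]$, where the expectation is over a uniform $\Pi$ and an independent $X\sim Q$. Under this product law, the event $\hat\Pi=\Pi$ has probability at most $1/M$. By Cauchy–Schwarz and Lemmas 3 and 4, every learner in the original experiment satisfies

$$
\Pr(\hat\Pi=\Pi)\le\frac{24}N+\sqrt{\frac{(C_0\theta)^{dk/2}}M},\qquad\theta=\max(m,8n/N). \tag{10}
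$$

For the example in Section 3.1, $C_0\theta=512\cdot10^{70}$ and $M>2.8\cdot10^{75}$, so the right side is below $0.14$.

In general, we may assume $m\le N$, since otherwise the claim is immediate. Then $\theta\le8N^\beta$. As $N\ge96$, success probability $1/2$ forces $(C_0\theta)^{dk/2}\ge M/16$. Take logarithms and use $\log M\ge(\ell-1)\log k!\ge(N\log k)/4$.

(2) Inequality (9) does not use B1. Lemma 7 gives $\Gamma^{-d/2}\le(100\ell)^{D_j/2}$, and Lemma 1 gives $\binom kjM_j\le(e^2\mu)^{j-1}$. The union bound is therefore at most $\sum_{j\ge2}(CNn_\star/(\delta n))^{D_j/2}$. By (2) and the hypothesis on $m$, we have $Nn_\star\le N^6$, which proves the claim.

(3) Represent the Dirichlet vectors as normalized independent Gamma variables. The logarithm of a Gamma variable with shape $a$ has density at most $\sqrt{a/(2\pi)}$. So, for $c\ne c'$, the variable $\log\pi(c)-\log\pi(c')$ has density at most $\sqrt\ell$. Similarly, the difference between two entries of $\log(q_2/q_1)$ has density at most $1$. All these differences exceed $h$ in absolute value, except with probability at most $h(k^2\sqrt\ell+\ell^2)\le hN^2$.

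Also, $\Pr(p_s(t)\le x)\le\ell x\,\mathbb E[1/\pi(c)]\le2Nx$. So all entries of $p$ exceed $x$, except with probability at most $4N^2x$.

Take $h=\varepsilon/(3N^2)$ and $x=\varepsilon/(12N^2)$, and suppose that both events hold. If $n\ge C\log(N/\varepsilon)/(xh^2)$, Chernoff's inequality gives $|\log\hat p_s(t)-\log p_s(t)|<h/4$ for all $s,t$, except with probability $\varepsilon/3$.

The ratio $p_2(t)/p_1(t)=q_2(z)/q_1(z)$ depends only on the spurious state $z$ of $t$. Sorting the texts by $\hat p_2/\hat p_1$ and cutting the list into runs of length $k$ therefore recovers the level sets of $Z_S$. Within each run, sorting by $\hat p_1$ orders the texts by $\pi(c)$. The texts of equal rank form the blocks of $\Pi$. $\square$

## E Proof of Theorem 4

We may assume that $\hat r$ takes values in $[0,1]$. We may also assume $m\le\ell/4$, since otherwise the claimed bound is negative for large $C$. Pass to the Poisson experiment with $\theta=\ell^2+8n/N$. By Lemma 3, this changes the risk by at most $24/N$.

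*Removing the bias explained by the surrogate.* Let $X_+(t)=\sum_sX_s(t)$ and $\lambda_+(t)=\sum_s\lambda_s(t)$. Put $\hat\eta(t)=(X_s(t)/X_+(t))_s$, taking the uniform vector if $X_+(t)=0$. Given $\lambda$ and $X_+(t)$, the counts of text $t$ are multinomial with probabilities $\eta(t)$. Hence

$$
\mathbb E\|\hat\eta(t)-\eta(t)\|_2^2\le\mathbb E\frac2{1+X_+(t)}\le\frac2\theta\,\mathbb E\frac1{\lambda_+(t)}.
$$

If $t\in B$, then $\lambda_+(t)\ge2G_B\sqrt{U_1U_2}$, where $U_s=\lambda_s(t)/G_B$. The variables $G_B,U_1,U_2$ are independent. We have $\mathbb EG_B^{-1}=1/(\ell-1)$. Each $U_s$ has density at most $\ell-1$, so $\mathbb EU_s^{-1/2}\le2\sqrt{\ell-1}$. Thus $\mathbb E[1/\lambda_+(t)]\le2$, and

$$
w(t)=\psi(\eta(t))-\psi(\hat\eta(t))\quad\text{satisfies}\quad\mathbb E\,w(t)^2\le4/\ell^2.
$$

Observing $(R,X)$ is equivalent to observing $(\tilde R,X)$, where

$$
\tilde R(t)=R(t)-\psi(\hat\eta(t))=u(c(t))+b(t)+w(t).
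$$

*Comparison with a product law.* Define a reference law $\nu$ for $(c,\tilde R,X)$ as follows. The pairs $(c(t),\tilde R(t))$ are independent copies of $(Z,u(Z)+b)$, and $X\sim Q$ is independent of them. Let $\Lambda$ be the Kullback–Leibler divergence of the true law from $\nu$. The chain rule, in the order $c,X,\tilde R$, gives

$$
\Lambda\le k\log(e\sqrt\ell)+\frac{dk}2\log(C_0\theta)+\frac12\sum_t\mathbb E\,w(t)^2\le Cmk\log\Big(\ell+\frac nN\Big). \tag{11}
$$

The first term comes from (3). The second uses $\operatorname{KL}(P_\Pi\|Q)\le\log\mathbb E_QL_\Pi^2$ and Lemma 4. The third uses convexity of the divergence and its value for shifted Gaussians.

Now apply the chain rule with $(\tilde R,X)$ first. Under $\nu$, the conditional law of $c$ is a product, so the divergence from it is at least the sum of the marginal divergences. Let $r^*(t)=\mathbb E[u(c(t))\mid\tilde R,X]$ be the Bayes estimator under the true law. Since $u$ takes values in $[0,1]$, Pinsker's inequality gives

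$$
\Lambda\ge2\sum_t\mathbb E\big(r^*(t)-r_0(\tilde R(t))\big)^2. \tag{12}
$$

*The risk.* The variable $b(t)$ is independent of $(c(t),w(t))$. The law of $(c(t),\tilde R(t))$ is therefore within total variation distance $\mathbb E|w(t)|/2\le1/\ell$ of the law of $(Z,u(Z)+b)$. By orthogonality of conditional expectation,

$$
\begin{aligned}
\mathbb E\big(u(c(t))-r^*(t)\big)^2
&=\mathbb E\big(u(c(t))-r_0(\tilde R(t))\big)^2-\mathbb E\big(r^*(t)-r_0(\tilde R(t))\big)^2\\
&\ge e_0-\frac1\ell-\mathbb E\big(r^*(t)-r_0(\tilde R(t))\big)^2.
\end{aligned}
$$

Average over $t$ and use (12). Every learner in the original experiment has risk at least

$$
e_0-\frac1\ell-\frac\Lambda{2N}-\frac{24}N.
$$

Substituting (11) and $N=k\ell$ completes the proof. $\square$
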